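# A Short Proof that Recursive Neural Nets Can Be Loaded for Maximum Direct Attraction in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The net loading problem asks for the weights of a recursive (Hopfield) neural network that corrects, in one synchronous step, as many errors as possible in each of a given list of binary patterns. Chandru, Dattasharma, Keerthi, Sancheti and Vinay [2] showed that it can be solved in polynomial time. This note gives a shorter proof and contains the following.

- A criterion for error correction. In a net of $n$ neurons without thresholds, and for $k<n/2$, a neuron corrects $k$ errors in a pattern exactly when some positive multiple of its weight vector is at $\ell_1$ distance less than $n-2k$ from the Hebbian weight vector of that pattern.
- A proof of the theorem of [2], obtained by writing the criterion as a small system of linear inequalities. It needs no separation oracle, greedy algorithm or duality, and it also covers symmetric weights with a non-negative diagonal.
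- A reduction showing that any algorithm for net loading decides homogeneous strict linear inequalities with $\pm1$ coefficients.

The only result used without proof is that an explicitly listed system of linear inequalities can be solved in polynomial time.

## 1 Introduction.

A recursive neural network on $n$ neurons is given by a real $n\times n$ matrix $W$ with rows $w^1,\dots,w^n$. Its states are the *bipolar* vectors $z\in\{+1,-1\}^n$, and one step takes $z$ to $\operatorname{sgn}(Wz)$. As in [2], a neuron whose input sum is zero is counted as failing. Other conventions are treated in the notes of Section 2.

To serve as a memory for bipolar patterns $y^1,\dots,y^p$, the net should restore each pattern from a corrupted copy. Write $d$ for Hamming distance. The *radius of direct attraction* of $W$ is the largest integer $k\le n$ such that

$$d(y^\mu,z)\le k\ \Longrightarrow\ \operatorname{sgn}(Wz)=y^\mu\qquad(1\le\mu\le p).$$

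Attraction in two steps is already $\mathcal{NP}$-hard to evaluate [5], and we consider only one step.

**(Net Loading)** *From the patterns $y^1,\dots,y^p$, compute a matrix $W$ whose radius of direct attraction is as large as possible.*

The definition imposes linear inequalities on $W$, but exponentially many of them. Chandru and Vinay [4, 2] handled these with the ellipsoid method and a separation oracle. We replace all the inequalities belonging to one neuron and one pattern by a single inequality between a distance and a scale factor.

## 2 Net loading is a small linear program.

The identity matrix fixes every pattern, so the optimal radius is at least $0$. The radius is always less than $n/2$. Indeed, a Hamming ball of integer radius $k\ge n/2$ contains an opposite pair $z,-z$, and these cannot both be sent to its centre.

Consider a weight vector $w$ that should be positive on the ball of radius $k$ about $y$. The obvious choice $w=y$ works, with a margin of $n-2k$. By the triangle inequality, so does every vector at $\ell_1$ distance less than $n-2k$ from $y$. Up to scaling, there are no other solutions.

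**LEMMA 2.1.** *Let $y$ be bipolar, let $w\in\mathbb R^n$, and let $k$ be an integer with $0\le k<n/2$. Then $w\cdot z>0$ for every bipolar $z$ with $d(y,z)\le k$ if and only if, for some real $t$,*

$$\|w-ty\|_1<(n-2k)\,t. \tag{2.1}$$

*Proof.* After changing signs of coordinates and permuting them, we may assume that $y=(1,\dots,1)$ and $w_1\ge\dots\ge w_n$. For every bipolar $z$ and real $t$,

$$w\cdot z=\bigl(n-2d(y,z)\bigr)\,t+\sum_j (w_j-t)z_j. \tag{2.2}$$

If (2.1) holds, then $t>0$, and (2.2) gives $w\cdot z\ge(n-2k)t-\|w-ty\|_1>0$ whenever $d(y,z)\le k$.

Conversely, take $t=w_{k+1}$, and let $z$ be $-1$ in exactly the first $k$ places. Then $(w_j-t)z_j=-|w_j-t|$ for every $j$, so (2.2) gives $(n-2k)t-\|w-ty\|_1=w\cdot z>0$. ∎

Neuron $i$ responds correctly to a corrupted copy $z$ of $y^\mu$ when $y^\mu_i\,w^i\cdot z>0$. Apply the lemma to $w=y^\mu_i w^i$. For $0\le k<n/2$, it says that $W$ has radius at least $k$ if and only if there are numbers $t^\mu_i$ with

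$$\|w^i-t^\mu_i\,y^\mu_i\,y^\mu\|_1<(n-2k)\,t^\mu_i\qquad\text{for all } i,\mu. \tag{2.3}$$

Here $y_i^\mu y^\mu$ is the row that Hebb's rule would use to store $y^\mu$ alone.

Multiplying $W$ and all the $t^\mu_i$ by a large constant makes each of the finitely many inequalities (2.3) hold with slack at least $1$, and does not change the dynamics. Hence radius at least $k$ is attainable if and only if the following system in the unknowns $w^i_j,\ t^\mu_i,\ u^\mu_{ij}$ has a solution:

$$
\begin{aligned}
-u^\mu_{ij}\ \le\ w^i_j-t^\mu_i\,y^\mu_i y^\mu_j\ &\le\ u^\mu_{ij} &&\text{for all } i,j,\mu,\\
\textstyle\sum_j u^\mu_{ij}\ &\le\ (n-2k)\,t^\mu_i-1 &&\text{for all } i,\mu.
\end{aligned}
\tag{$L_k$}
$$

Moreover, the matrix $W$ in any solution has radius at least $k$.

The system has $O(pn^2)$ unknowns and inequalities, and its coefficients are integers of absolute value at most $n$. We now use Khachiyan's theorem ([7]; see [12, Chapter 13]): *given an integer matrix $A$ and an integer vector $b$, one can decide whether $Ax\le b$ has a real solution, and find a rational solution if it does, in time polynomial in the bit length of $A$ and $b$.*

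Solve $(L_k)$ for each integer $0\le k<n/2$, and return the matrix found for the largest solvable $k$. This proves the theorem.

**THEOREM 2.1.** ([4, 2]) *Given any bipolar patterns $y^1,\dots,y^p$ of length $n$, a weight matrix with the largest possible radius of direct attraction about them can be computed in time polynomial in $n$ and $p$.*

**Notes:**

(i) To optimize over symmetric matrices, or over matrices with non-negative diagonal, or both, append $w^i_j=w^j_i$ or $w^i_i\ge0$ to $(L_k)$. These conditions survive positive scaling and hold for the identity matrix, so the proof is unchanged.

(ii) Thresholds and tie-breaking are handled one distance at a time. For every integer $0\le r\le n$, equation (2.2) gives
$$\min_{d(y,z)=r}w\cdot z=\max_{t\in\mathbb R}\bigl((n-2r)t-\|w-ty\|_1\bigr).$$
The inequality $\ge$ is the triangle inequality. For equality, use the choice of $z$ and $t$ in the lemma with $r$ in place of $k$, taking $t=w_n$ if $r=n$. For the update $\operatorname{sgn}(Wz-\theta)$, with $\theta$ also unknown, we therefore replace (2.3) by
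$$\|w^i-t^\mu_{ir}\,y^\mu_i y^\mu\|_1+y^\mu_i\theta_i<(n-2r)\,t^\mu_{ir}\qquad(0\le r\le k),$$
and try all $k\le n$. If $\operatorname{sgn}(0)$ is defined to be $+1$, the inequalities with $y^\mu_i=+1$ become weak and receive no slack. Either way the system has polynomial size and is linearized as before.

The proof in [2] reformulates the input to a neuron in terms of the flipped coordinates, finds a worst set of flips greedily, extracts a separating inequality, and appeals to the ellipsoid method for polyhedra given by oracles [6]. That paper also reports formulations of size $O(pn^2)$. One is due to Chandru, Rao and Vinay [3], who adapt Martin's method [9] of turning a separation problem into a compact linear program. Another was found independently by Prabhu and Shaw [11]. (We know [3] and [11] only through their description in [2].) Thus the size of $(L_k)$ is not new, and we claim no gain in running time.

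Two earlier ideas lie close to Lemma 2.1. The first is the stability condition of Krauth and Mézard [8]: if all $|w_j|\le1$, then $w\cdot y>2k$ is enough to correct $k$ errors. For such $w$, this is (2.1) with $t=1$. The lemma shows that the condition becomes exact once it is written as a distance and each pattern is allowed its own scale.

The second is the formula $\min_t\bigl(kt+\sum_j\max(a_j-t,0)\bigr)$ for the sum of the $k$ largest of the numbers $a_j$. It was used by Ogryczak and Tamir [10] and, through linear programming duality, by Bertsimas and Sim [1]. It gives the shortest other route to Theorem 2.1 that we know: express the damage done by at most $k$ flips as such a sum, establish the formula, and substitute it. Our choice of $t$ as an order statistic comes from this formula, and the identity in note (ii) is equivalent to it through $2\max(x,0)=x+|x|$. The simplification lies in reading $t$ as the coefficient of the pattern in $w=ty+(w-ty)$. No auxiliary optimization problem then has to be set up or dualized, and the whole argument is the triangle inequality together with its case of equality.

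## 3 Linear Inequalities as a Loading Problem

This section is not needed for Theorem 2.1. It shows that some algorithm for linear inequalities is implicit in every proof of that theorem, even for radius $1$.

**LEMMA 3.1.** *Let $a^1,\dots,a^p\in\{+1,-1\}^m$, and form the patterns $y^\mu=(1,1,a^\mu,a^\mu,a^\mu)$. Some matrix has radius of direct attraction at least $1$ about these patterns if and only if some $x\in\mathbb R^m$ satisfies $x\cdot a^\mu>0$ for all $\mu$.*

*Proof.* Suppose $W$ has radius at least $1$. Write its first row as $(\alpha,\beta,v^1,v^2,v^3)$ and put $x=v^1+v^2+v^3$. Flipping the first or the second coordinate of $y^\mu$ gives $\pm(\beta-\alpha)+x\cdot a^\mu>0$. Adding these two inequalities gives $x\cdot a^\mu>0$.

Conversely, given $x$, scale it so that $\|x\|_1<2$, and give the first two neurons the weights $(1,1,x,0,0)$. If one of the first two coordinates of $y^\mu$ is flipped, their input is $x\cdot a^\mu>0$. If neither is flipped, it is at least $2-\|x\|_1>0$. Let every other neuron take the majority of the three copies of its own coordinate, which a single flip cannot change. ∎

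## References

[1] D. Bertsimas and M. Sim, "The price of robustness", *Operations Research* 52 (2004), 35–53.

[2] V. Chandru, A. Dattasharma, S. S. Keerthi, N. K. Sancheti and V. Vinay, "Algorithms for the optimal loading of recursive neural nets", *Proc. Sixth ACM-SIAM Symposium on Discrete Algorithms* (1995), 342–349.

[3] V. Chandru, M. R. Rao and V. Vinay, "The net loading problem is tractable", Technical Report, Indian Institute of Science, Bangalore, 1993.

[4] V. Chandru and V. Vinay, "Constructing highly attractive recursive neural networks", *Proc. International Symposium on Intelligent Robotics*, Bangalore, 1993.

[5] P. Floréen and P. Orponen, "Attraction radii in binary Hopfield nets are hard to compute", *Neural Computation* 5 (1993), 812–821.

[6] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[7] L. G. Khachiyan, "A polynomial algorithm in linear programming", *Soviet Mathematics Doklady* 20 (1979), 191–194.

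[8] W. Krauth and M. Mézard, "Learning algorithms with optimal stability in neural networks", *Journal of Physics A* 20 (1987), L745–L752.

[9] R. K. Martin, "Using separation algorithms to generate mixed integer model reformulations", *Operations Research Letters* 10 (1991), 119–128.

[10] W. Ogryczak and A. Tamir, "Minimizing the sum of the $k$ largest functions in linear time", *Information Processing Letters* 85 (2003), 117–122.

[11] N. Prabhu and D. X. Shaw, "Linear programming for designing recursive neural networks", Preprint, Purdue University, 1994.

[12] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.
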